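# Approximation Thresholds for Min-Power Symmetric Connectivity with Unequal Transmitters and Receivers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study minimum-power connectivity in ad hoc wireless networks where node $u$ needs power $\|uv\|^\kappa/(\chi_u\sigma_v)$ to reach node $v$. The exponent $\kappa$ is uniform, but the efficiencies $\chi_u$ and sensitivities $\sigma_v$ may vary by factors $X$ and $\Sigma$. Althaus et al. left the approximability of this problem open. We give (1) for every dimension $d\ge3$ and every $\kappa>1$, an explicit function $\theta(X,\Sigma)$ such that, unless $P=NP$, the best approximation factor achievable in polynomial time for fixed $X,\Sigma$ is $(1\pm o(1))\theta(X,\Sigma)$ as $\Sigma\to\infty$; (2) a threshold of $(1\pm o(1))\ln\ln n$, unless $NP\subseteq BPP$, for $n$ nodes in the plane with $\kappa\ge2$, equal efficiencies and polynomially bounded $\Sigma$; (3) a threshold of $(1\pm o(1))\ln n$, unless $P=NP$, for unrestricted $X$ and $\Sigma$, even when the nodes lie on a line.**

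## INTRODUCTION

The nodes of an ad hoc wireless network save energy by transmitting at low power and relaying each other's messages. The power that a link needs depends on its length and on the hardware at both ends. In the model of Althaus, Călinescu, Măndoiu, Prasad, Tchervenski, and Zelikovsky [1], node $u$ has a transmission efficiency $\chi_u>0$ and a detection sensitivity $\sigma_u>0$. When all links have the same attenuation exponent $\kappa$, the power requirement from $u$ to $v$ is

$$p(u,v)=\frac{\|uv\|^\kappa}{\chi_u\sigma_v}. \tag{1}$$

A *range assignment* gives each node $u$ a power $r(u)\ge0$. It *links* $u$ and $v$ if $r(u)\ge p(u,v)$ and $r(v)\ge p(v,u)$.

MIN-POWER SYMMETRIC CONNECTIVITY WITH UNIFORM EXPONENTS: Given a set $V$ of $n$ distinct points of $\mathbb R^d$ with their efficiencies and sensitivities, find a range assignment of least total power whose links connect $V$.

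Identical nodes admit a constant approximation factor, while arbitrary asymmetric requirements are as hard to approximate as SET COVER [1]. That hardness proof lets the exponent depend on the link, and [1] asks what happens when the exponent is uniform.

We answer this question and determine how the answer depends on the variation in hardware. An instance has *spreads* at most $(X,\Sigma)$ if $\chi_u/\chi_v\le X$ and $\sigma_u/\sigma_v\le\Sigma$ for all $u,v$. Our contributions are the following.

- For $d\ge3$, $\kappa>1$ and fixed spreads, we determine the best polynomial-time approximation factor up to a factor $1\pm o(1)$ as $\Sigma\to\infty$, assuming $P\ne NP$ (Section I). Table I gives examples. With equal efficiencies, the factor is of order $\ln\Sigma$ for $\kappa<d$ and drops to $\ln\ln\Sigma$ for $\kappa\ge d$.
- The upper bound comes from a greedy algorithm (Section II). For some spreads the minimum spanning tree (MST) is too weak a starting point for its analysis. We then first connect all components of small diameter, so that the remaining ones can be counted by surface area as well as by volume. This step takes time polynomial in the input size but exponential in a power of $\Sigma$.
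- In the plane with polynomially bounded spreads, the threshold is $(1\pm o(1))\ln\ln n$ if $\kappa\ge2$ and efficiencies are equal, assuming $NP\not\subseteq BPP$. For $\kappa>1$ it is $\Theta(\log n)$ if either condition is dropped, assuming $P\ne NP$ (Section III-B).
- With unrestricted spreads and any $\kappa>0$, approximation within $(1-\epsilon)\ln n$ is NP-hard even on a line (Section III-C). The greedy algorithm achieves $\ln n+3$.

| | $\kappa=2$ | $\kappa=3$ | $\kappa=4$ |
|---|---|---|---|
| equal efficiencies | $\frac14\ln\Sigma$ | $\ln\ln\Sigma$ | $\ln\ln\Sigma$ |
| arbitrary efficiencies | $\frac35\ln\Sigma$ | $\frac12\ln\Sigma$ | $\frac37\ln\Sigma$ |

TABLE I. LEADING TERM OF THE APPROXIMATION THRESHOLD IN $\mathbb R^3$.

Throughout, $d$ and the rational number $\kappa>0$ are fixed, and hidden constants may depend on them. We ignore the rounding of real numbers, since changing the requirements by factors $1\pm\delta$ changes approximation ratios by a factor $1\pm O(\delta)$.

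### A. Related Work

Earlier results concern three kinds of power requirements.

1. *Symmetric requirements.* The MST gives factor 2 [2]. This was improved to $5/3+\epsilon$ in [1] and to $3/2+\epsilon$ by Grandoni [3]. With identical nodes the problem is NP-hard in the plane, and APX-hard in $\mathbb R^3$ for $\kappa>1$ [4], [5]. The use of dense chains of nodes as almost free wires comes from the reductions in [2], [4], [5].

2. *Arbitrary asymmetric requirements.* Factor $O(\log n)$ was obtained by Călinescu, Kapoor, Olshevsky, and Zelikovsky [6]; see also [7], [8].

3. *Unequal efficiencies with equal sensitivities.* For this case, [6] gives a constant factor for Euclidean instances and an exact algorithm on a line. This is the work closest to ours. We know of no earlier superconstant lower bound for requirements of the form (1).

The analysis in Section II-A is the standard relative greedy argument of Zelikovsky [9], which turns a ratio $M$ into roughly $\ln M$. Caragiannis, Flammini, and Moscardelli [10] use this idea for broadcast, and Nutov and Shalom [11] give a general formulation for activation problems. What is new here are the geometric bounds on $M$, the preprocessing step, and the matching reductions.

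We use two known results on SET COVER. Dinur and Steurer [12] prove that approximation within $(1-\epsilon)\ln I$ is NP-hard, where $I$ is the size of the instance. Trevisan [13], building on Feige [14], proves that for sets of size at most a large constant $B$, approximation within $\ln B-O(\ln\ln B)$ is NP-hard.

## I. THE THRESHOLD FUNCTION

In this section we define the threshold and compute it. For $d\ge2$ put

$$y=\kappa/d,\qquad z=\kappa/(d-1).$$

Let $\mu=\mu(X,\Sigma)$ be the maximum of $kt$ over real numbers $k\ge1$, $0<t\le1$, $a,b\in[1,X]$ and $s\in[1,\Sigma]$ subject to

$$kas\le b\Sigma, \tag{2}$$
$$tk^{y}b\le a, \tag{3}$$
$$tk^{z}\le as. \tag{4}$$

After taking logarithms this is a linear program.

To interpret it, consider a hub of efficiency $a$ and sensitivity $\Sigma$. With one unit of power it reaches $k$ nodes of efficiency $b$ and sensitivity $s$ in a ball of radius $(as)^{1/\kappa}$. By (2), these nodes can answer with one unit of power in total. By (3), the volume of the ball allows links between them to cost about $t$. By (4), its surface allows $k$ chains of nodes with $\chi=\sigma=1$ to leave while links between chains also cost about $t$. The hub thus replaces links worth $kt$. It can do this on nearly $\ln\Sigma$ distance scales at once, which suggests the threshold

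$$\theta(X,\Sigma)=\ln\mu(X,\Sigma)+\ln\ln\Sigma .$$

**Theorem 1:** Let $d\ge3$, $\kappa>1$ and $\epsilon>0$. There is $\Sigma_0$ such that the following holds for all fixed $X\ge1$ and $\Sigma\ge\Sigma_0$. On instances in $\mathbb R^d$ with spreads at most $(X,\Sigma)$, the problem can be approximated in polynomial time within $(1+\epsilon)\theta(X,\Sigma)$, and approximation within $(1-\epsilon)\theta(X,\Sigma)$ is NP-hard.

The upper bound is proved in Section II and the lower bound in Section III-A. Both use the following properties of $\mu$. Part (c) covers all $\kappa>1$ when $d=2$, and all $\kappa\ge6/5$ when $d=3$.

**Lemma 1:**

(a) $\mu\ge1$, and $\mu(X,\Sigma^\lambda)\ge\mu(X,\Sigma)^\lambda$ for $0\le\lambda\le1$.

(b) If $X\ge\Sigma^z$, then $\mu\ge\Sigma^{1/(1+y)}$. If $y<1$, then $\mu\ge\Sigma^{(1-y)/(1-y+z)}$.

(c) If $y+z\ge1$, then

$$\mu=\min\left\{\Sigma^{\frac1{1+y}},\ (X\Sigma)^{\frac1{1+y+z}},\ \mu_0\right\},\qquad 
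\mu_0=\begin{cases}X^{1/y}&\text{if }y\ge1,\\ (X^z\Sigma^{1-y})^{\frac1{1-y+z}}&\text{if }y<1.\end{cases}$$

*Proof:* (a) Setting all variables to 1 is feasible. Raising a feasible point to the power $\lambda$ gives a feasible point for $(X,\Sigma^\lambda)$.

(b) For the first claim take $k=\Sigma^{1/(1+y)}$, $t=s=1$, $a=X$, $b=X/k^y$. For the second take $k=\Sigma^{1/(1-y+z)}$, $t=k^{-y}$, $a=b=1$, $s=k^{z-y}$.

(c) Let $g=kt\le k$ be the value of a feasible point. Constraint (3), the product of (2) and (3), and the product of all three constraints give

$$gk^{y-1}\le X,\qquad gk^y\le\Sigma,\qquad g^2k^{y+z-1}\le X\Sigma .$$

Since $g\le k$, these bound $g$ by the first two terms of the minimum, and by $\mu_0$ if $y\ge1$. If $y<1$, eliminating $k$ between the first and third inequalities gives $g\le\mu_0$.

Conversely, let $g$ be the stated minimum. If $g\le X^{1/y}$, take $k=g$, $t=1$, $a=X$, $b=X/g^y$ and $s=\max\{1,g^z/X\}$. Otherwise $y<1$, and we take $k=(g/X)^{1/(1-y)}\ge g$, $t=g/k$, $a=X$, $b=1$ and $s=k^{z-y}$. In both cases (3) and (4) hold by construction. Constraint (2), which here implies $s\le\Sigma$, follows from the first two terms of the minimum in the first case and from $g\le\mu_0$ in the second. ■

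## II. APPROXIMATION ALGORITHMS

In this section we prove the upper bounds. We scale so that $\chi_u\in[1,X]$ and $\sigma_u\in[1,\Sigma]$, and assume $\Sigma\ge3$ and $n\ge2$.

Fix an optimal assignment $r^*$, of total power $opt$, and a rooted spanning tree $T^*$ of its links. Let $\pi(v)$ be the parent of $v$ in $T^*$. We write $c(uv)=p(u,v)+p(v,u)$.

### A. A Greedy Algorithm

A *beacon* is a pair $(u,r)$ with $u\in V$ and $r>0$. Its cost is $r$. For a set $A$ of beacons, let $G_A$ be the multigraph on $V$ with

- an edge $uv$ of weight $c(uv)$ for every pair of nodes, and
- an edge $uv$ of weight $p(v,u)$ whenever $(u,r)\in A$ and $p(u,v)\le r$.

Let $f(A)$ be the weight of an MST of $G_A$. Charge each beacon to its node, and each requirement in the weight of an MST edge to the transmitting endpoint. This gives a feasible assignment of total power $cost(A)+f(A)$.

**Lemma 2:** Given a set $A_0$ of beacons with $f(A_0)\le M\cdot opt$, where $M\ge1$, one can find in polynomial time a feasible assignment of total power at most $cost(A_0)+(3+\ln M)\,opt$.

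*Proof:* Let $N_t(A)$ be the number of components formed by the edges of $G_A$ of weight at most $t$. Then

$$f(A)=\int_0^\infty (N_t(A)-1)\,dt. \tag{5}$$

The number $n-N_t(A)$ is the graphic rank of a fixed edge set together with one edge set for each beacon of $A$. Hence $f$ is nonincreasing and supermodular. The set $A^*=\{(u,r^*(u)):u\in V\}$ costs $opt$, and $f(A^*)\le\sum_v p(v,\pi(v))\le opt$.

Guess $\max_u r^*(u)$, which is one of the requirements, and consider the beacons $(u,p(u,v))$ of at most this cost. They include $A^*$. Starting from $A_0$, add them one at a time, always choosing the largest decrease of $f$ per unit cost. Return the best assignment seen.

Put $g(A)=f(A)-opt$. By supermodularity, the decreases offered by the individual beacons of $A^*$ sum to at least $g(A)$. So, while $g(A)>0$, a greedy step of cost $r$ leaves at most $(1-r/opt)g(A)\le e^{-r/opt}g(A)$.

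Consider the first $A$ with $g(A)\le opt$. The last beacon added, if any, costs at most $opt$, and the earlier ones cost at most $opt\cdot\ln M$ in total. Since $f(A)\le2\,opt$, the lemma follows. ■

Each edge of $T^*$ has $c(uv)\le opt$. Thus $f(\emptyset)\le n\cdot opt$, and the ratio is always at most $\ln n+3$.

### B. Two Bounds on the Spanning Tree

**Theorem 2:** For every $d\ge1$:

(a) $f(\emptyset)=O(\Sigma^{d/(d+\kappa)}\log\Sigma)\cdot opt$.

(b) If $\kappa\ge d$, then $f(\emptyset)=O(X^{d/\kappa}\log\Sigma)\cdot opt$.

*Proof:* Divide the children of each node $u$ into $O(\log\Sigma)$ classes of the form $\{v: s\le\sigma_v<2s\}$. Such a class $F$ lies within distance $R$ of $u$, where $R^\kappa=2s\chi_ur^*(u)$. It suffices to connect $F\cup\{u\}$ by edges of total $c$-weight

$$O(M)\Big(r^*(u)+\sum_{v\in F}r^*(v)\Big),$$

with $M=\Sigma^{d/(d+\kappa)}$ in (a) and $M=X^{d/\kappa}$ in (b).

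(a) Let $\delta=\Sigma^{-1/(d+\kappa)}$, so that $M=\delta^\kappa\Sigma=\delta^{-d}$. Scan $F$ in order of nonincreasing efficiency. If an earlier node $v'$ satisfies $\|vv'\|\le\delta\|uv\|$, join $v$ to $v'$. This edge has weight

$$c(vv')\le\frac{2\delta^\kappa\|uv\|^\kappa}{\chi_vs}\le2\delta^\kappa\Sigma\,p(v,u)\le2Mr^*(v).$$

Otherwise join $v$ to $u$. The nodes joined to $u$ with $2^{-i-1}R<\|uv\|\le2^{-i}R$ are more than $\delta2^{-i-1}R$ apart, so there are $O(M)$ of them. Each has $c(uv)\le2^{1-i\kappa}r^*(u)+r^*(v)$. Summing over $i\ge0$ proves (a).

(b) There is a surjection $[0,1]\to[0,1]^d$ that is Hölder continuous with exponent $1/d$ [15]. Ordering $F$ along a scaled copy of this curve gives $v_1,v_2,\dots$ such that the numbers $x_i=\|v_{i-1}v_i\|/R$ satisfy $\sum_i x_i^d=O(1)$.

Join $v_1$ to $u$. Join each later $v_i$ to $u$ or to $v_{i-1}$, whichever is cheaper. Since $c(v_{i-1}v_i)\le4Xx_i^\kappa r^*(u)$, the chosen edge weighs at most

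$$r^*(v_i)+r^*(u)\min\{1,4Xx_i^\kappa\}\le r^*(v_i)+r^*(u)(4X)^{d/\kappa}x_i^d .$$

Summing over $i$ proves (b). ■

### C. Preprocessing Components of Small Diameter

The MST can be much heavier than $\mu\cdot opt$. For example, let $d=3$, $\kappa=2$ and $X=1$. Place about $\Sigma$ nodes of sensitivity 1 on a regular grid in the unit cube, and one node of sensitivity $\Sigma$ at distance 1 from the cube. Then $opt=O(1)$ and $f(\emptyset)=\Omega(\Sigma^{1/3})$, whereas $\mu=\Sigma^{1/4}$. The next theorem closes this gap.

**Theorem 3:** Let $d\ge2$. In time $2^{(X\Sigma)^{O(1)}}$ times a polynomial in the input size, one can find a set $A_0$ of beacons with

$$cost(A_0)=O(opt),\qquad f(A_0)=O\big(\mu\log^5(X\Sigma)\big)\cdot opt .$$

*Proof:* We first bound $f$ by the total weight of certain covering demands. We then serve the demands of small diameter by solving subproblems of bounded size. Finally, we bound the weight of the other demands using (2)–(4).

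Let $H=2^L$ be the least power of two with $H\ge X\Sigma$. We have $p(u,v)\le Hp(v,u)$ and $\|uv\|^\kappa/H\le p(u,v)\le\|uv\|^\kappa$.

*Demands.* Let $t_0$ be the largest power of two that does not exceed any requirement, so $nt_0\le opt$. A *level* is a power of two $t\ge t_0$ for which the graph of edges with $c(uv)\le t$ is disconnected. All levels are below $opt$, and there are polynomially many.

For each level $t$ and each component $C$ of this graph, $(t,C)$ is a *demand* of weight $t$. A beacon $(u,r)$ *serves* it if $r\ge t$ and some $v\in C$ has $p(u,v)\le r$ and $p(v,u)\le t$.

Every component counted by $N_t(A)$ contains an unserved demand of level $t$ or the node of a beacon of cost at least $t$. Therefore (5) gives

$$f(A)\le opt+2\,cost(A)+(\text{weight of the demands not served by }A). \tag{6}$$

The *representative* of $(t,C)$ is a fixed node $v\in C$ of least depth in $T^*$. Call the demand *regular* if $v$ is not the root and $p(v,\pi(v))\le t/2$. Demands represented by the root weigh at most $2\,opt$ in total. The irregular demands represented by any other $v$ weigh at most $4p(v,\pi(v))$. So all irregular demands together weigh at most $6\,opt$.

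For a regular demand put $u=\pi(v)$. Since $u\notin C$, we have $c(uv)>t$, and hence

$$p(v,u)\le t/2<p(u,v)\le Ht,\qquad \|uv\|\le(Ht)^{1/\kappa}. \tag{7}$$

In particular, the demand is served by $(u,r)$ for every $r\ge\min\{2r^*(u),Ht\}$.

*Short demands.* Call $(t,C)$ *short* if $C$ has diameter at most $4(Ht)^{1/\kappa}$, and *long* otherwise. Divide the levels into bands $[\tau,H\tau)$, where $\tau$ is an integer power of $H$. For each band, tile $\mathbb R^d$ by cubes of side $\rho=(H^2\tau)^{1/\kappa}$. Group the short demands by band and by the cube containing an arbitrarily chosen node of $C$.

Nodes in different components of level $t$ are more than $(t/2)^{1/\kappa}$ apart. Hence a group has $O(LH^{2d/\kappa})$ demands. For each group, find a set of beacons that minimizes its cost plus the weight of the group's unserved demands. Only costs equal to a requirement or a level need be considered, so dynamic programming over subsets of the group does this in the stated time. Let $A_0$ be the union of these sets.

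One candidate solution for a group consists of the beacons $(u,\min\{2r^*(u),H^2\tau\})$ for all $u$ within distance $5\rho$ of its cube that have $2r^*(u)>\tau$. By (7), these serve all regular demands of the group. A node $u$ is used by $O(1)$ groups in each band, and

$$\sum_{\tau<2r^*(u)}\min\{2r^*(u),H^2\tau\}=O(r^*(u)).$$

So the optima of all groups sum to $O(opt)$. This bounds both $cost(A_0)$ and the weight of the unserved short demands. By (6), it remains to bound the weight of the regular long demands.

*Long demands.* Sort these demands by *type* $(u,t,D,b,s)$. Here $v$ is the representative, $u=\pi(v)$, $D$ is the power of two with $D/2<\|uv\|\le D$, and $b,s$ are $\chi_v,\sigma_v$ rounded down to powers of two. Fix a type with $k\ge1$ demands and put

$$P=\frac{D^\kappa}{\chi_us},\qquad Q=\frac{D^\kappa}{b\sigma_u}.$$

Each of its representatives satisfies $p(u,v)\le P\le2^{\kappa+1}p(u,v)$ and $p(v,u)\le Q\le2^{\kappa+1}p(v,u)$. In particular $t<2P$.

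The $k$ representatives lie in the ball of radius $D$ about $u$ and are more than $(tbs/2)^{1/\kappa}$ apart. Comparing volumes gives

$$k=O\big((1+D/(tbs)^{1/\kappa})^d\big). \tag{8}$$

By (7), each of the $k$ components has diameter greater than $2D$. It therefore contains an edge $ww'$ with $c(ww')\le t$ that crosses the boundary of the ball. Name its ends so that $\chi_w\sigma_w\ge\chi_{w'}\sigma_{w'}$. Then

$$\|ww'\|^{2\kappa}=p(w,w')\,p(w',w)\,\chi_w\sigma_w\chi_{w'}\sigma_{w'}\le(t\chi_w\sigma_w)^2 .$$

Classify the $k$ nodes $w$ by their rounded parameters $(b',s')$, which take $O(L^2)$ values. Within a class, the nodes are more than $h=(tb's'/2)^{1/\kappa}$ apart and lie within distance $O(h)$ of the boundary sphere. So a class has $O((1+D/h)^{d-1})$ nodes. Since $b's'\ge1$,

$$k=O\big(L^2(1+D/t^{1/\kappa})^{d-1}\big). \tag{9}$$

Let $k'=\min\{k/(C_0L^2),\,P/Q\}$, where $C_0$ is a large constant. We claim that $k't\le2\mu P$. If $k'<1$, this follows from $t<2P$. If $k'\ge1$, then $k\ge C_0L^2$, so the additive terms 1 in (8) and (9) can be absorbed. Together with $k'\le P/Q$, these two bounds then give

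$$k'\chi_us\le b\Sigma,\qquad t(k')^{y}b\le\frac{D^\kappa}{s}=P\chi_u,\qquad t(k')^{z}\le D^\kappa=P\chi_us .$$

Thus $(k',\,t/(2P),\,\chi_u,\,b,\,s)$ satisfies (2)–(4), which proves the claim. Whichever term attains the minimum in $k'$, the weight of the type is

$$kt\le2\mu\,(C_0L^2P+kQ). \tag{10}$$

We now sum (10) over all types. By (7), a node $v$ represents regular demands on only $O(L)$ levels. So the terms $kQ$ sum to $O(L)\cdot opt$.

For fixed $u,D,b,s$, we have $2^{-\kappa}Q\le t<2P\le2HQ$, so again only $O(L)$ levels occur. For fixed $u,b,s$, the values of $P$ lie in a geometric sequence and are $O(r^*(u))$. There are $O(L^2)$ pairs $(b,s)$, so the terms $P$ sum to $O(L^3)\cdot opt$. The total is $O(\mu L^5)\cdot opt$. ■

*Proof of the upper bound in Theorem 1:* Let $\Sigma$ be large. Suppose first that $\ln\mu\le(\ln\ln\Sigma)^2$. Then $y\ge1$ by Lemma 1(b), and $\mu=X^{d/\kappa}$ by Lemma 1(c). Theorem 2(b) and Lemma 2 give ratio $\theta+O(1)$.

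Otherwise it suffices to obtain ratio $\ln\mu+O(\ln\ln\Sigma)$. If $X\ge\Sigma^z$, this follows from Lemma 1(b), Theorem 2(a) and Lemma 2. If $X<\Sigma^z$, it follows from Theorem 3 and Lemma 2. ■

## III. HARDNESS OF APPROXIMATION

In this section we give the matching reductions. We start from a SET COVER instance with $N$ elements, nonempty sets, and optimum $K$. Each element lies in some set.

### A. Three or More Dimensions

**Lemma 3:** Let $d\ge3$ and $\kappa>1$, and let $1/\delta$ be a fixed positive integer. There is $\gamma=\gamma(d,\kappa,\delta)>0$ with the following property. Let $X,\Sigma'\ge1$, let $J$ be a positive integer, and suppose that all sets have size at most $B\le\gamma J\mu(X,\Sigma')$. In time polynomial in the input size, $X$, $\Sigma'$ and $2^J$, one can construct an instance in $\mathbb R^d$ such that, in a suitable unit of power:

(i) the spreads are at most $(X,\Sigma_1)$, where $\Sigma_1=4^{\kappa J}J\Sigma'/\delta$;

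(ii) $opt\le(1+O(\delta))K$;

(iii) every feasible assignment of total power $P$ yields a cover of size at most $P$.

*Proof:* Let $(k,t,a,b,s)$ attain $\mu(X,\Sigma')$, and put

$$m=\lfloor k^{1/d}\rfloor,\quad h=\lceil m^{1/(d-1)}\rceil,\quad R=8hm/\delta,\quad t_1=(\delta/16)^\kappa t,\quad q=\lceil1/t_1\rceil .$$

With $\gamma=(\delta/16)^\kappa/2^{d+1}$ we have $Bq\le Jm^d\le Jk$. Make $q$ copies of every element. We measure power in the unit for which

$$p(u,v)=\Big(\frac{\|uv\|}{R}\Big)^{\kappa}\frac{as}{\chi_u\sigma_v}.$$

*Gadgets.* The gadget of a set $S$ has a *hub* at the origin, with efficiency $a$ and sensitivity $\Sigma_1$. For $0\le j<J$, *block* $j$ has a slot at each point

$$4^j(R\,e_1+8h\,\mathbf i),\qquad \mathbf i\in\{0,\dots,m-1\}^d .$$

Each copy of each element of $S$ receives its own slot and places a *port* there. A port in block $j$ has efficiency $b$ and sensitivity $4^{\kappa j}s$.

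From the hub and from each port we draw a *wire*, which is a path in the integer grid. The last coordinate is called height. The hub's wire goes straight up. For block 0, choose distinct offsets

$$o_0,\dots,o_{m-1}\in\{2h+2,2h+4,\dots,4h\}\times\{0,2,\dots,2h-2\}^{d-2}$$

with nonincreasing first coordinates. This is possible because $h^{d-1}\ge m$. The wire from slot $\mathbf i$ first moves horizontally by $o_{i_d}$, one coordinate at a time and with the first coordinate last. It then goes straight up. Block $j$ uses the same drawing scaled by $4^j$.

The drawing has three properties.

(W1) Block $j$ and its wires have first coordinates in $[4^jR,\,2\cdot4^jR]$. All vertical parts have even horizontal coordinates.

(W2) The wires are disjoint. By (W1) it suffices to check block 0, where different columns of slots use disjoint horizontal boxes. Within a column, the horizontal parts have different heights. The horizontal part of one wire can meet the projection of another's vertical part only if the other offset has a smaller first coordinate. That vertical part then starts higher up.

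(W3) A port of block $j$ is at distance at least $2h4^j$ from all other wires. For the hub's wire and for other blocks, this follows from (W1). In block 0, the other horizontal parts are at distance at least $4h$. The first coordinate of every vertical part differs from that of every slot by at least $2h$.

*Clusters.* Place the gadgets side by side, using even horizontal translations, and extend their wires to a common height $Z$. The wires up to this height count as part of the gadget. Choose the spacing and $Z$ so that each hub and port is at distance at least $RNX\Sigma_1$ from other gadgets and from all points of height at least $Z$.

Form one *cluster* from all hubs and their wires. For each copy of an element, form a cluster from its ports and their wires. Number the clusters $1,2,\dots$, and extend the wires of cluster $\ell$ to height $Z+\ell$.

At that height, join them by a *layer*. Take a horizontal box containing all the wires in its interior. The layer is the grid graph on those points of the box whose first or second coordinate is odd, together with one edge to the top of each wire of cluster $\ell$. The layer is connected, and by (W1) it avoids the other wires. The clusters are now disjoint connected subgraphs of the grid, so any two are at distance at least 1.

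Finally, divide every grid edge used into $\nu$ equal parts. At each division point or endpoint not already occupied, place a *plain* node with $\chi=\sigma=1$. If $E$ grid edges are used, all clusters can be connected internally with total power at most $2E\nu\cdot as/(R\nu)^\kappa$. Since $\kappa>1$, a polynomially large $\nu$ makes this at most $\delta$. This completes the construction, and (i) holds.

*Proof of (ii).* Give power $(1+d\delta)^\kappa$ to the hub of each set in an optimal cover. It then reaches all ports of its gadget. For each copy, let one of its ports answer such a hub. By (2), this costs at most

$$(1+d\delta)^\kappa\,\frac{4^{\kappa J}as}{b\Sigma_1}\le(1+d\delta)^\kappa\frac{\delta}{Jk}.$$

There are $Nq\le KBq\le KJk$ copies. Adding the internal connections gives (ii).

*Proof of (iii).* If $P\ge N$, take one set for each element. So assume $P<N$. Then no hub or port is linked to a node outside its gadget. Consider a link between different clusters.

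- If one end is a hub, the other belongs to some block $j$ or its wires. It is at distance at least $4^jR$ and has sensitivity at most $4^{\kappa j}s$. So the hub has power at least 1.
- If both ends are plain, each has power at least $as/R^\kappa$. This is at least $t_1$, by (4) and $R\le16k^{1/(d-1)}/\delta$.
- Otherwise, let $j$ be the largest index of a block containing a port at an end of the link. Both ends have efficiency at most $b$ and sensitivity at most $4^{\kappa j}s$. By (W3) and (3), each has power at least $(\delta/(4m))^\kappa a/b\ge t_1$.

Select the sets whose hubs have power at least 1. If an element remains uncovered, none of its $q$ clusters is linked to a hub. Each of them therefore contains a node of power at least $t_1$, and together they use power at least $qt_1\ge1$. Adding one set for each uncovered element gives a cover of size at most $P$. ■

*Proof of the lower bound in Theorem 1:* Fix $\delta$ small in terms of $\epsilon$. Take

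$$J=\lfloor\ln\Sigma/\ln\ln\Sigma\rfloor,\qquad \Sigma'=\frac{\delta\Sigma}{4^{\kappa J}J}=\Sigma^{1-o(1)},\qquad B=\lfloor\gamma J\mu(X,\Sigma')\rfloor .$$

Then $\Sigma_1=\Sigma$. By Lemma 1(a), $\ln B\ge(1-o(1))\theta(X,\Sigma)$, uniformly in $X$. For large $\Sigma$, Lemma 3 turns a $(1-\epsilon)\theta$-approximation into a $(1-\epsilon/2)\ln B$-approximation for SET COVER with sets of size at most $B$. This is NP-hard by [13]. ■

### B. The Plane

In the plane, layers have to cross wires. This is possible if the layers are made of very insensitive nodes.

**Lemma 4:** Lemma 3 holds for $d=2$, except that the sensitivity spread is bounded only by a polynomial in the input size, $X$, $\Sigma'$ and $2^J$. The number of nodes can be raised above any given polynomial without changing the spreads.

*Proof:* Build the gadgets, the wires and their plain nodes as before. Replace the layer of cluster $\ell$ by a horizontal segment at height $Z+\ell+1/(2\nu)$, with a vertical stub down to each wire of the cluster. This layer passes between consecutive nodes of the other wires, and is at distance at least $1/(2\nu)$ from all nodes of other clusters.

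Place nodes along the layers with efficiency 1 and sensitivity $(2\nu R)^{-\kappa}/(NX)$. Reaching such a node from another cluster needs power at least $N$, so the proof of (iii) is unchanged.

Now choose the spacing of the layer nodes. Since $\kappa>1$, any sufficiently small inverse polynomial spacing connects the layers, internally and to their own wires, with total power at most $\delta$. This gives (ii) and the last claim. ■

We also need hardness of SET COVER with sets of logarithmic size. The next lemma is a sampled version of the reduction of Feige [14] and Moshkovitz [16]. We include a proof to fix the parameters.

We use the theorem of Moshkovitz and Raz [17], in the form stated in [18, Theorem 10]. For any $\zeta=\zeta(n_0)>0$, 3SAT with $n_0$ variables reduces to LABEL COVER on a biregular bipartite graph $(U,W,E)$ of size $n_0^{1+o(1)}\mathrm{poly}(1/\zeta)$. The alphabet $\Gamma$ has size $2^{\mathrm{poly}(1/\zeta)}$. An edge $uw$ is satisfied if its map $\phi_{uw}:\Gamma\to\Gamma$ sends the label of $u$ to that of $w$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction $\zeta$ can.

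**Lemma 5:** For each $0<\epsilon<1$ there is a randomized polynomial-time reduction from 3SAT with $n_0$ variables to a number $K_0$ and a SET COVER instance with sets of size at most $\ln n_0$. A satisfiable formula gives a cover of size at most $K_0$. For an unsatisfiable formula, with probability $1-o(1)$, no cover has size at most $(1-\epsilon)K_0\ln\ln n_0$.

*Proof:* Let $\beta=(1-\epsilon)\ln\ln n_0$. Fix an integer $D\ge2$ with $(1-\epsilon^2)D/(D-1)\le1-\epsilon^2/2$. Put $T=(1+\epsilon)D\beta$ and $\zeta=\epsilon/(4D^2T^2)$, and take $K_0=|U|$.

There is a set for each pair $(u,x)\in U\times\Gamma$. A random element consists of a uniform $w\in W$, independent uniform neighbors $u_1,\dots,u_D$ of $w$, and a uniform map $g:\Gamma\to\{1,\dots,D\}$. It belongs to the sets $(u_i,x)$ with $g(\phi_{u_iw}(x))=i$. The $|U|$ sets given by a satisfying labeling cover every possible element.

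Now let the formula be unsatisfiable, and fix a family of at most $\beta|U|$ sets. Let $F_u$ be its set of labels at $u$. Each $u_i$ is uniform in $U$, so $\sum_i|F_{u_i}|\le T$ with probability at least $\epsilon/2$, by Markov's inequality.

For $i\ne i'$, the probability that $|F_{u_i}|,|F_{u_{i'}}|\le T$ and their images at $w$ intersect is at most $T^2\zeta$. To see this, label each $u$ randomly from $F_u$, and label each $w$ by the image of a random label in $F_{u'}$ for a random neighbor $u'$. (Use any label when a list is empty.) The expected satisfied fraction is at least that probability divided by $T^2$.

So, with probability at least $\epsilon/4$, the $D$ images are disjoint and have at most $T$ labels in total. Taking the choice of $g$ into account, the element is uncovered with probability at least

$$\frac\epsilon4\Big(1-\frac1D\Big)^T\ge\psi:=\frac\epsilon4(\ln n_0)^{-1+\epsilon^2/2}.$$

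Sample $\lambda|U|$ elements independently, where $\lambda=\lfloor\ln n_0/(7D)\rfloor$. The fixed family leaves at least a fraction $\psi/2$ uncovered, except with probability $e^{-\psi\lambda|U|/8}$. There are at most $(e|\Gamma|)^{\beta|U|}=e^{|U|\,\mathrm{poly}(\beta)}$ families, while $\psi\lambda=(\ln n_0)^{\Omega(1)}$. Thus, with probability $1-o(1)$, every family leaves this fraction uncovered.

Finally, delete each element that involves a vertex of $U$ involved in more than $\ln n_0$ elements. A vertex is involved in at most $D\lambda\le(\ln n_0)/7$ elements in expectation. By the Chernoff bound, each element is deleted with probability $n_0^{-\Omega(1)}$. With probability $1-o(1)$, the deleted fraction is therefore below $\psi/2$, and every family still misses an element. ■

**Theorem 4:** Fix $\kappa>1$, $c>0$ and $\epsilon>0$, and consider planar instances whose spreads are at most $n^c$.

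(a) If $\kappa\ge2$ and all efficiencies are equal, factor $\ln\ln n+O_c(1)$ is achievable in polynomial time. Factor $(1-\epsilon)\ln\ln n$ is not, unless $NP\subseteq BPP$.

(b) If efficiencies may differ, approximation within $c'\ln n$ is NP-hard for some constant $c'>0$. For $\kappa<2$ this holds even with equal efficiencies.

*Proof:* (a) The algorithm is given by Theorem 2(b) and Lemma 2. For hardness, apply Lemma 4 to the instances of Lemma 5, with $X=\Sigma'=1$, $J=\lceil(\ln n_0)/\gamma\rceil$ and small $\delta$. (If some element lies in no set, the formula is unsatisfiable.) The size and the sensitivity spread are polynomial in $n_0$. Increase $n$ polynomially until $n\ge n_0$ and the spread is at most $n^c$. Then $\ln\ln n=\ln\ln n_0+O(1)$, and the claim follows.

(b) Take $J=1$ and $X=\Sigma'=N^C$, or $X=1$ and $\Sigma'=N^C$ if $\kappa<2$. By Lemma 1(c), a large constant $C$ gives $\gamma\mu(X,\Sigma')\ge N$. Lemma 4 then applies to every SET COVER instance. Increase $n$ as in (a) and apply [12]. ■

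### C. The Line

With exponentially large spreads, no wires are needed.

**Theorem 5:** For all $\kappa>0$ and $\epsilon>0$, approximating the problem with unrestricted spreads within $(1-\epsilon)\ln n$ is NP-hard, even when all nodes lie on a line.

*Proof:* Let the sets be $S_1,\dots,S_m\subseteq\{1,\dots,N\}$. We use a hub for each set, and a port and a relay for each pair $(i,e)$ with $e\in S_i$. Thus $n\le3\sum_i|S_i|$. Take the least integer $G\ge2$ with $G^\kappa\ge n^2$, and put

$$W=2GN,\qquad \Delta=(m+1)W,\qquad Q=G^2\Delta,\qquad \eta=Q^{-N}/(GW).$$

The nodes are given below. All distances are at most $\Delta$, and all entries have polynomially many bits.

| node | position | $\chi^{1/\kappa}$ | $\sigma^{1/\kappa}$ |
|---|---|---|---|
| hub $i$ | $iW$ | $1$ | $GW\Delta$ |
| port $(i,e)$ | $iW+e$ | $1/W$ | $e$ |
| relay $(i,e)$ | $iW+e+\eta$ | $G\Delta Q^e$ | $Q^{-e}$ |

Substituting in (1) shows that the requirement is

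- at most $G^{-\kappa}$ between two hubs, between two relays of the same element, between a port and its own relay, and from a port to a hub;
- exactly 1 from hub $i$ to a port $(i,e)$;
- at least $G^\kappa$ from a hub to a relay or to a port of another hub, from a port to any other port or any relay but its own, and from a relay of $e$ to a relay of $e'>e$.

Give power 1 to the hubs of an optimal cover and power $G^{-\kappa}$ to all other nodes. This connects the network, so $opt\le K+1/n$.

Conversely, consider a feasible assignment of total power $P<N$. The ports and relays of an element $e$ can be linked to the remaining nodes only through a link between some port $(i,e)$ and hub $i$. So the hubs of power at least 1 form a cover of size at most $P$. If $P\ge N$, a cover of size at most $P$ is trivial to find. The theorem now follows from [12]. ■

**Remark.** Our planar reduction needs a sensitivity spread that grows with $n$, so the threshold for fixed spreads in the plane is not determined here. Neither is the threshold on a line with equal efficiencies, where Theorem 2(b) and Lemma 2 give factor $\ln\ln\Sigma+O(1)$ for $\kappa\ge1$. We also do not know whether the running time in Theorem 3 can be made polynomial in $X\Sigma$.

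## REFERENCES

[1] E. Althaus, G. Călinescu, I. I. Măndoiu, S. Prasad, N. Tchervenski, and A. Zelikovsky, "Power efficient range assignment in ad-hoc wireless networks," in *Proc. IEEE WCNC*, 2003.

[2] L. Kirousis, E. Kranakis, D. Krizanc, and A. Pelc, "Power consumption in packet radio networks," *Theoretical Computer Science*, vol. 243, pp. 289–305, 2000.

[3] F. Grandoni, "On min-power Steiner tree," in *Proc. ESA*, 2012. arXiv:1205.3605.

[4] A. Clementi, P. Penna, and R. Silvestri, "On the power assignment problem in radio networks," *Mobile Networks and Applications*, vol. 9, pp. 125–140, 2004.

[5] B. Fuchs, "On the hardness of range assignment problems," in *Proc. CIAC*, 2006. ECCC Report TR05-113.

[6] G. Călinescu, S. Kapoor, A. Olshevsky, and A. Zelikovsky, "Network lifetime and power assignment in ad hoc wireless networks," in *Proc. ESA*, 2003.

[7] I. Caragiannis, C. Kaklamanis, and P. Kanellopoulos, "Energy-efficient wireless network design," *Theory of Computing Systems*, vol. 39, 2006.

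[8] D. Panigrahi, "Survivable network design problems in wireless networks," in *Proc. ACM-SIAM SODA*, 2011.

[9] A. Zelikovsky, "Better approximation bounds for the network and Euclidean Steiner tree problems," University of Virginia, Tech. Rep. CS-96-06, 1996.

[10] I. Caragiannis, M. Flammini, and L. Moscardelli, "An exponential improvement on the MST heuristic for minimum energy broadcasting in ad hoc wireless networks," in *Proc. ICALP*, 2007.

[11] Z. Nutov and E. Shalom, "Approximating activation edge-cover and facility location problems," arXiv:1812.09880, 2018.

[12] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM STOC*, 2014. arXiv:1305.1979, Corollary 1.5.

[13] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *Proc. ACM STOC*, 2001.

[14] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM*, vol. 45, pp. 634–652, 1998.

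[15] S. C. Milne, "Peano curves and smoothness of functions," *Advances in Mathematics*, vol. 35, pp. 129–157, 1980.

[16] D. Moshkovitz, "The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover," *Theory of Computing*, vol. 11, 2015.

[17] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *Journal of the ACM*, vol. 57, no. 5, 2010.

[18] P. Manurangsi and A. Rubinstein, "Inapproximability of VC dimension and Littlestone's dimension," arXiv:1705.09517, 2017.
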